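# On the query complexity of distribution-specific learning versus pseudorandom generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbler and Lindner showed that Boolean circuits are learnable with non-adaptive membership queries on the uniform distribution exactly when weak pseudorandom function generators do not exist. We prove a version of this equivalence that preserves the number of queries. A test with $Q$ adaptive queries and worst-case advantage $\gamma$ yields a learner with error $\epsilon$ that asks $(Q/\epsilon)\cdot\mathrm{polylog}(Q/(\gamma\epsilon))$ non-adaptive queries. For black-box reductions this is optimal up to the polylogarithmic factor. Consequently, for circuits of at least quadratic size, distinguishing and learning in polynomial time have the same query exponent, with or without adaptivity. We also remove adaptivity from agnostic learning while keeping the error $\mathrm{opt}+\epsilon$.

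## 1 Introduction

An algorithm that learns a class of functions can also tell its members from random functions. Valiant [27] combined this observation with the pseudorandom functions of [9] to give evidence that circuits are hard to learn. Köbler and Lindner [17] proved a converse, following work of Krause and Lucks [19] on learning from random examples. They call a function generator *weakly* pseudorandom if no efficient test has a noticeable advantage on all of its seeds. Their main theorem states that such generators fail to exist if and only if circuits are learnable with non-adaptive membership queries on the uniform distribution. Both conditions are also equivalent to learnability with adaptive queries on some non-trivial p-samplable distribution.

The connection has since been extended in several directions. Carmosino, Impagliazzo, Kabanets and Kolokolova derive learners from natural properties, also for restricted circuit classes [2]. From tolerant natural properties they derive agnostic learners, with a multiplicative loss in the error [3]. Learning speedups and non-uniform equivalences appear in [21, 22], and distributions with a known sampler are treated in [1]. Under hypotheses on average-case or Kolmogorov complexity, membership queries can be avoided [13, 6]. For learning from random examples there are polynomial equivalences with refutation [26, 18]. A recent survey is [7].

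To our knowledge, all previous reductions from tests to learners with membership queries lose a polynomial in the number of queries. There are two reasons. First, hashing the $Q$ queries of an adaptive test into a table without collisions requires a table of length $N\ge Q^2$. Second, the reconstruction procedure for the Nisan-Wigderson generator [20, 16] asks on the order of $N$ queries or more. The hybrid argument guarantees only a probability of about $1/N$ that the answers are useful, so the procedure is repeated with new queries. Prairie and Tan [23] recently showed that the final boosting step can be done with a single weak hypothesis and few further examples. This leaves the cost of finding that hypothesis, and it retains any adaptivity of the weak learner.

Here we remove both losses. Our main result (Theorem 3) turns a test with $Q$ adaptive queries and worst-case advantage $\gamma$ into a predictor with error $\epsilon$ that asks
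$$O\!\left(\frac{Q}{\epsilon}\,\log^5\frac{2Q}{\gamma\epsilon}\right)$$
non-adaptive queries. No black-box reduction with a short seed can go below order $Q/(\epsilon\log(1/\epsilon))$. It follows that the equivalence of [17] holds for each query exponent separately (Corollary 1). For instance, suppose that circuits of size $s=n^2$ can be predicted slightly better than by guessing, on some non-trivial p-samplable distribution, with $\tilde O(s^\alpha)$ adaptive queries. Then circuits of every size $s\ge n^2$ can be learned to any constant error on the uniform distribution with $\tilde O(s^\alpha)$ non-adaptive queries.

The proof uses the Nisan-Wigderson design twice. The outer use reduces learning to guessing one missing entry of a short truth table. It involves no hybrid argument, and it accounts for all queries to the target. The inner use, with all of its repetitions, takes place inside this truth table and costs only time.

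As an application, suppose that the minimum circuit size problem (MCSP) is in $\mathcal{BPP}$. Then circuits of size $s\ge n^2$ are learnable to constant error in polynomial time with $\tilde O(s)$ non-adaptive queries. Up to logarithmic factors this matches the information-theoretic lower bound. Under the same hypothesis, [2] gives a polynomial number of queries, and the recent search-to-decision reduction of [5] reads the entire truth table. The outer reduction alone also makes agnostic learners non-adaptive, without a multiplicative loss in the error (Theorem 2).

## 2 Preliminaries

Let $\mathcal B_n$ be the set of functions from $\{0,1\}^n$ to $\{0,1\}$, and let $[k]=\{1,\dots,k\}$. Logarithms are binary, and $\tilde O(t)$ stands for $t(\log t)^{O(1)}$. Circuits have arbitrary gates of fan-in two, and their size is the number of gates. Constants are free, so fixing inputs does not increase the size.

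An ensemble $\mathcal D=\{\mathcal D_n\}$ of distributions on $\{0,1\}^n$ is *p-samplable* if $\mathcal D_n$ can be sampled in time polynomial in $n$. We call it *non-trivial* if $\max_x\mathcal D_n(x)=n^{-\omega(1)}$. Equivalently, its Renyi entropy is $\omega(\log n)$.

We use the following Chernoff bounds for a sum $X$ of independent random variables with values in $[0,1]$. If $\mathsf E(X)\le\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$. If $\mathsf E(X)\ge\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$.

### 2.1 Predictability

A *predictor* is a probabilistic algorithm with access to a target $f\in\mathcal B_n$. It first asks membership queries and draws labeled examples from $\mathcal D_n$. Both count as *queries*. It then receives a challenge $x$ drawn from $\mathcal D_n$ and outputs a bit without consulting $f$ again. Its *error* is the probability that this bit differs from $f(x)$. The predictor is *non-adaptive* if all query points are chosen before any answer is seen. Bounds on time and queries are required to hold for every oracle. The distribution is uniform unless stated otherwise.

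For $f\in\mathcal B_n$, let $\mathrm{opt}_s(f)$ be the minimum of $\Pr_x(C(x)\ne f(x))$ over all circuits $C$ of size at most $s$. We always assume $s\ge n$.

**Definition 1.** Circuits are *predictable with $q$ queries* if there is a predictor that, given $n,s,\epsilon$, runs in time polynomial in $n,s,1/\epsilon$, asks at most $q(n,s,\epsilon)$ queries, and has error at most $\epsilon$ on every $f\in\mathcal B_n$ of circuit size at most $s$. They are *agnostically* predictable with $q$ queries if the error is at most $\mathrm{opt}_s(f)+\epsilon$ on every $f\in\mathcal B_n$.

Circuits of size $n^2$ are *weakly predictable on $\mathcal D$* if some polynomial-time predictor has error at most $1/2-n^{-c}$ on each of them, for a constant $c$ and all large $n$.

Predictability gives pac-learnability in the usual way. Run the predictor with $\epsilon/4$ and fix its coins and the answers to its queries. The resulting circuit has error at most $\epsilon/2$ with probability at least $1/2$. For confidence $1-\delta$, produce $O(\log(1/\delta))$ such circuits and select the best on $O(\log(1/\delta)/\epsilon)$ random points. This preserves non-adaptivity.

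Our reductions pass through a leave-one-out task of the kind used in [12].

**Definition 2.** A *completion algorithm* for $\mathcal B_m$ receives a point $i\in\{0,1\}^m$ and the values $g(j)$ of a function $g\in\mathcal B_m$ at all $j\ne i$. It outputs a bit. Its *error on $g$* is the probability, over a uniform $i$ and its coins, that this bit differs from $g(i)$.

We also need the Goldreich-Levin theorem. The form below results from choosing a random element of the list of $O(k/\theta^2)$ candidates produced in the standard proof [8, Section 2.5].

**Theorem 1.** [10] *There are a constant $c_0\ge1$ and a probabilistic algorithm with the following property. Given $k$, $\theta>0$ and an oracle $h\in\mathcal B_k$, it runs in time polynomial in $k$ and $1/\theta$ and outputs a $k$-bit string. Every $a\in\{0,1\}^k$ with*
$$\Pr_\rho\Big(h(\rho)=\bigoplus_{l\in[k]}\rho_la_l\Big)\ge\frac12+\theta$$
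*is output with probability at least $\theta^2/(c_0k)$.*

## 3 Weak pseudorandom generators and adaptive tests

A *test* is a probabilistic oracle algorithm $T$. Its *advantage* on a function $h\in\mathcal B_r$ is
$$\Pr(T^h(0^r)=1)-\Pr(T^F(0^r)=1),$$
where $F$ is uniform in $\mathcal B_r$. Its *worst-case advantage* on a set of functions is the minimum of its advantages on the members of the set.

**Definition 3.** [17] A *function generator* assigns to each seed $w$ of a given length $\ell(r)$ a function $h_w\in\mathcal B_r$, where $\ell$ is polynomially bounded and $h_w(x)$ is computable in polynomial time. It is *weakly pseudorandom* if there are no polynomial-time test and constant $c$ such that the worst-case advantage on $\{h_w\}$ is at least $r^{-c}$ for all large $r$.

The following lemma replaces the hashing step of [17]. It simulates a random oracle for an adaptive test by means of a random table of nearly linear length. The simulating circuit must be much smaller than $Q$, so it cannot store a $Q$-wise independent hash function. We therefore let the table supply its own hash functions. This recursion between expansion and independence is due to Christiani, Pagh and Thorup [4], building on Siegel [25]. We prove the version that we need.

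**Lemma 1.** *Let $r,Q\ge1$ and $0<\gamma\le1$, and put $\lambda=\lceil\log(2Q/\gamma)\rceil$. There is a number $N=2^\nu=O(Q\lambda^4)$, and for every Boolean $2\lambda\times r$ matrix $H$ an oracle circuit $E_H$ with $r$ inputs and an oracle $y\in\mathcal B_\nu$, such that the following hold.*

1. *$E_H$ has $O(\lambda^4)$ oracle gates and $O(r\lambda+\lambda^4)$ other gates, and it can be constructed in polynomial time.*
2. *For every test $T$ with at most $Q$ queries, and for uniform $H$, $y$ and $F$,*
$$\big|\Pr(T^{E_H^y}(0^r)=1)-\Pr(T^F(0^r)=1)\big|\le\gamma/2.$$

*Proof.* Put $d=4\lambda+2$ and $a=\lceil\log Q\rceil+4$. We regard a string of $da$ bits as $d$ components of $a$ bits each. The oracle $y$ stores strings
$$R_t(b,l,v)\in\{0,1\}^{da}\qquad(t\in[2\lambda],\ b\in\{0,1\},\ l\in[d],\ v\in\{0,1\}^a).$$
The address of a bit is the concatenation of $t,b,l,v$ and its position in the string. Rounding each index range up to a power of two gives $N=O(Q\lambda^4)$.

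Define maps $\Gamma_t:\{0,1\}^t\to\{0,1\}^{da}$ by letting $\Gamma_0$ have the value $0^{da}$ and setting
$$\Gamma_t(ub)=\bigoplus_{l\in[d]}R_t\big(b,l,\Gamma_{t-1}(u)_l\big).$$
Let $E_H^y(x)$ be the first bit of $\Gamma_{2\lambda}(Hx)$, where $Hx$ is computed over $\mathrm{GF}(2)$. Each level reads $d^2a$ bits of $y$, which proves the first claim.

Call $\Gamma_t$ *separating* if every non-empty set $V\subseteq\{0,1\}^t$ of at most $Q$ points contains a point $u$ such that, for some $l$, the component $\Gamma_t(u)_l$ differs from $\Gamma_t(u')_l$ for all other $u'\in V$. The map $\Gamma_0$ is separating.

Fix $R_1,\dots,R_{t-1}$ such that $\Gamma_{t-1}$ is separating. We claim that the values of $\Gamma_t$ on any non-empty set $V$ of at most $Q$ points are uniform and independent. Choose $b$ such that $\{u:ub\in V\}$ is non-empty, and apply the separation property to this set. This gives a point of $V$ whose value involves an entry of $R_t$ used by no other point of $V$. That value is uniform and independent of the others. The claim follows by induction on $|V|$.

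Now let $|V|=j\le Q$. If no point of $V$ has a unique $l$-th component under $\Gamma_t$, then at least $j/2$ points repeat the $l$-th component of an earlier point. Since $2^a\ge16Q$, this has probability at most $2^j(j/2^a)^{j/2}\le2^{-j}$. The $d$ components are independent, and there are at most $2^{2\lambda j}$ sets of size $j$. Hence $\Gamma_t$ fails to be separating with probability at most
$$\sum_{j\ge1}2^{(2\lambda-d)j}\le2^{-2\lambda-1}.$$
Summing over the levels, $\Gamma_{2\lambda-1}$ is separating except with probability $\lambda2^{-2\lambda}\le2^{-\lambda-1}\le\gamma/4$.

When it is separating, the first bit of $\Gamma_{2\lambda}$ is a $Q$-wise independent function. A transcript of $T$ involves at most $Q$ of its values. Thus $T$ behaves exactly as with the oracle $x\mapsto F'(Hx)$ for a uniform $F'\in\mathcal B_{2\lambda}$. This run can be coupled with the run on $F$ until two distinct queries collide under $H$. In the run on $F$ the queries are independent of $H$, so a collision has probability at most $\binom Q2 2^{-2\lambda}\le\gamma/4$. This proves the second claim. □

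## 4 Weak pseudorandomness versus non-adaptive predictability

We begin by reducing prediction to completion. For this we view the polynomial design of Nisan and Wigderson [20] as a family of maps.

**Definition 4.** Let $m,n\ge1$ and $\kappa=\max(1,\lceil\log n\rceil)$. Fix distinct elements $\xi_1,\dots,\xi_n$ of $\mathbb F=\mathrm{GF}(2^\kappa)$. Cut a string $i\in\{0,1\}^m$ into $d=\lceil m/\kappa\rceil$ blocks of $\kappa$ bits, padding the last block with zeros. Let $\pi_i$ be the polynomial over $\mathbb F$ whose coefficients of degree $0,\dots,d-1$ are these blocks.

An *$(m,n)$-seed* is a function $\sigma:[n]\times\mathbb F\to\{0,1\}$. It defines the map $z_\sigma:\{0,1\}^m\to\{0,1\}^n$ given by
$$z_\sigma(i)=\big(\sigma(1,\pi_i(\xi_1)),\dots,\sigma(n,\pi_i(\xi_n))\big).$$
For $x\in\{0,1\}^n$, the seed $\sigma[i\leftarrow x]$ is obtained by setting the entry at $(l,\pi_i(\xi_l))$ to $x_l$ for every $l\in[n]$. Finally, let
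$$K(\sigma,i)=\{z_{\sigma[i\leftarrow x]}(j):x\in\{0,1\}^n,\ j\ne i\}.$$

The count in the second part of the next lemma says that the polynomial design is a weak design in the sense of [24]. This fact is due to Hartman and Raz [11].

**Lemma 2.** *Fix $i\in\{0,1\}^m$.*

1. *We have $z_{\sigma[i\leftarrow x]}(i)=x$. If $\sigma$ and $x$ are uniform and independent, then $\sigma[i\leftarrow x]$ is uniform.*
2. *The set $K(\sigma,i)$ has at most $3\cdot2^m$ elements and can be listed in time $2^m\mathrm{poly}(m,n)$. For a uniform $\sigma$, it contains any given point with probability at most $3\cdot2^{m-n}$.*
3. *Every map $z_\sigma$ has a circuit of size $O(n^2m)$.*

*Proof.* The first part is immediate from the definition.

For $j\ne i$ let $I_j=\{l:\pi_j(\xi_l)=\pi_i(\xi_l)\}$. As $x$ varies, $z_{\sigma[i\leftarrow x]}(j)$ ranges over the subcube through $z_\sigma(j)$ whose free coordinates are $I_j$. The total size of these subcubes is
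$$\sum_{j\ne i}2^{|I_j|}=\sum_{I\subseteq[n]}|\{j\ne i:I\subseteq I_j\}|.$$
Sets $I$ with $|I|\ge d$ contribute nothing. If $|I|\le d-1$, then exactly a fraction $|\mathbb F|^{-|I|}$ of the polynomials $\pi_j$ agree with $\pi_i$ at the points indexed by $I$, because the $d-1$ lowest coefficients are unrestricted. The sum is therefore at most $2^m(1+1/|\mathbb F|)^n<3\cdot2^m$. The set $K(\sigma,i)$ is listed by enumerating the subcubes. For a uniform $\sigma$ the point $z_\sigma(j)$ is uniform, so the $j$-th subcube contains a given point with probability $2^{|I_j|-n}$. A union bound completes the second part.

Each value $\pi_j(\xi_l)$ is a $\mathrm{GF}(2)$-linear function of $j$ and takes $O(m\kappa)$ gates. Looking it up in $\sigma(l,\cdot)$ takes $O(|\mathbb F|)=O(n)$ gates. This gives the third part. □

**Lemma 3.** *For every completion algorithm $L$ for $\mathcal B_m$ and every $n$ there is a predictor that asks at most $3\cdot2^m$ non-adaptive queries, calls $L$ once, and uses additional time $2^m\mathrm{poly}(m,n)$. Its error on any $f\in\mathcal B_n$ equals the average, over all $(m,n)$-seeds $\sigma$, of the error of $L$ on $f\circ z_\sigma$. The distribution of its queries depends only on $m$ and $n$.*

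*Proof.* Choose $\sigma$ and $i$ uniformly and query $f$ on $K(\sigma,i)$. On challenge $x$, put $\sigma'=\sigma[i\leftarrow x]$ and $g=f\circ z_{\sigma'}$. All values $g(j)$ with $j\ne i$ are known. Pass them to $L$ together with $i$, and return its answer. By Lemma 2, $g(i)=f(x)$ and the pair $(\sigma',i)$ is uniform. □

Lemma 3 already suffices to make a strong predictor non-adaptive. Running a learner on outputs of the Nisan-Wigderson generator is also the idea behind the speedup results of [21, 22]. Here it is done with only an additive loss in accuracy.

**Theorem 2.** *Let $\alpha,\alpha'\ge0$ be rational. If circuits are agnostically predictable with $\tilde O(s^\alpha/\epsilon^{\alpha'})$ queries, then they are agnostically predictable with $\tilde O((s+n^2)^\alpha/\epsilon^{\alpha'+1})$ non-adaptive queries. The same holds with "agnostically" deleted in both places.*

*Proof.* Let $A$ be the given predictor. By Lemma 2 there is a bound $s_m=s+O(n^2m)$, with $s_m\ge m$, on the size of $C\circ z_\sigma$ for all circuits $C$ of size $s$. Let $q_m$ be the query bound of $A$ on the parameters $(m,s_m,\epsilon/2)$. We may take it to be nondecreasing in $m$. Choose the least $m\ge1$ with $2^m\ge2q_m/\epsilon$. Since $q_m$ is polynomially bounded, $m=O(\log(2sn/\epsilon))$ and $2^m=\tilde O((s+n^2)^\alpha/\epsilon^{\alpha'+1})$.

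Define a completion algorithm as follows. Run $A$ on these parameters with target $g$. If it queries the missing point $i$, output $0$. Otherwise give it $i$ as the challenge and return its answer. In a run with full access to $g$, the queries are independent of the challenge, so they include $i$ with probability at most $q_m/2^m\le\epsilon/2$. The completion error on $g$ is therefore at most $\mathrm{opt}_{s_m}(g)+\epsilon$.

Let $C$ attain $\mathrm{opt}_s(f)$. For every $j$, the point $z_\sigma(j)$ is uniform when $\sigma$ is. Hence
$$\mathsf E_\sigma\big(\mathrm{opt}_{s_m}(f\circ z_\sigma)\big)\le\Pr_{\sigma,j}\big(C(z_\sigma(j))\ne f(z_\sigma(j))\big)=\mathrm{opt}_s(f),$$
and Lemma 3 gives the result. If $f$ has size at most $s$, then every $f\circ z_\sigma$ has size at most $s_m$, so the non-agnostic guarantee of $A$ is enough. □

A test gives much less than a strong predictor. It will let us guess $k$ values of $g$ at once, with small probability, after reading $g$ on a random set $Y$ that may cover a constant fraction of the domain. The next lemma turns such guesses into a completion algorithm. Trusting a guess with a probability that halves with each visible mistake is a method of Impagliazzo and Wigderson [15]; see also [14]. The additional difficulty here is that a guess cannot even be computed when $Y$ contains the missing point.

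For $u=(u_1,\dots,u_k)$ we write $g(u)=(g(u_1),\dots,g(u_k))$.

**Lemma 4.** *Let $0<\beta,\epsilon\le1$, $k\ge(128/\epsilon)\log(4/\beta)$ and $2^m\ge4k$. Let $\omega$ be a random string that determines a set $Y(\omega)\subseteq\{0,1\}^m$, and let $u\in(\{0,1\}^m)^k$ be uniform and independent of $\omega$. Let $P(\omega,u)\in\{0,1\}^k$ be computed by an algorithm that reads $g\in\mathcal B_m$ only on $Y(\omega)$. Suppose that*

1. *$\Pr(P(\omega,u)=g(u))\ge\beta$, and*
2. *$\Pr(|Y(\omega)\cap B|\ge|B|/2)\le e^{-\mu k/3}$ for every set $B\subseteq\{0,1\}^m$ of density $\mu>0$.*

*Then the completion algorithm described below has error at most $\epsilon$ on $g$. It evaluates $Y$ and $P$ at most $R=\lceil(16/\beta)\ln(4/\epsilon)\rceil$ times.*

*Proof.* Given $\omega$ and $u$, call a position $l\in[k]$ *fresh* if $u_l\notin Y(\omega)\cup\{u_1,\dots,u_{l-1}\}$. Call it *wrong* if $P(\omega,u)_l\ne g(u_l)$. Let $W$ be the number of positions that are both fresh and wrong, and put $Z=\mathsf E(2^{-W})$. The first assumption gives $Z\ge\beta$.

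On the missing point $i$, the algorithm performs up to $R$ independent trials. A trial chooses $\omega$, a uniform position $l$, and a tuple $u$ that is uniform subject to $u_l=i$. If $l$ is not fresh, the trial ends. Otherwise it computes $P(\omega,u)$ and the number $W'$ of fresh wrong positions other than $l$. With probability $2^{-W'}$ it then halts the algorithm with output $P(\omega,u)_l$. If no trial halts, the output is $0$.

The value $g(i)$ is never needed. Indeed, if $l$ is fresh, then $i\notin Y(\omega)$, and distinct fresh positions hold distinct points.

Let $a(i)$ be the probability that a trial halts, and $b(i)$ the probability that it halts with an incorrect output. For a uniform $i$, the variables $\omega,u,l$ are independent and $u$ is uniform. An incorrect output requires $l$ to be fresh and wrong, and then $W'=W-1$. Therefore
$$\mathsf E_i(b(i))=\frac2k\,\mathsf E(W2^{-W}).$$
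Reweight the distribution of $(\omega,u)$ by the density $2^{-W}/Z$. Under the new distribution $2^W$ has mean $1/Z$. By Jensen's inequality, $W$ then has mean at most $\log(1/Z)\le\log(1/\beta)$. This gives
$$\mathsf E_i(b(i))\le\frac{2Z\log(1/\beta)}{k}\le\frac{\epsilon Z}{64}.\tag{1}$$

Next let $B=\{i:a(i)<Z/16\}$, and let $\mu$ be its density. We claim that $\mu<\epsilon/4$. Suppose otherwise, and let $V$ be the number of fresh positions $l$ with $u_l\in B$. Since $W'\le W$,
$$\frac{\mu Z}{16}>\mathsf E_i\big(1_B(i)\,a(i)\big)\ge\mathsf E\Big(2^{-W}\,\frac Vk\Big).\tag{2}$$

Fix an $\omega$ with $|Y(\omega)\cap B|<|B|/2$, and reveal $u_1,u_2,\dots$ in order. As long as fewer than $\mu k$ positions have contributed to $V$, fewer than $\mu k\le|B|/4$ points of $B\setminus Y(\omega)$ have appeared. The next position then contributes with conditional probability at least $\mu/4$. So the probability of $V<\mu k/8$ is at most the corresponding probability for a binomial variable with parameters $k$ and $\mu/4$, which is at most $e^{-\mu k/32}$. Together with the second assumption,
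$$\Pr(V<\mu k/8)\le e^{-\mu k/3}+e^{-\mu k/32}\le2e^{-\epsilon k/128}\le\frac\beta2\le\frac Z2.$$
As $2^{-W}\le1$, the right-hand side of (2) is at least $(\mu/8)(Z-Z/2)=\mu Z/16$. This contradiction proves the claim.

For $i\notin B$, the probability that no trial halts is at most $(1-\beta/16)^R\le\epsilon/4$. The probability of halting with an incorrect output is at most $b(i)/a(i)\le16b(i)/Z$. By (1) and the claim, the total error is at most $3\epsilon/4$. □

We can now prove the main theorem. An *oracle generator* is a family of oracle circuits $G_w$ with $r$ inputs, indexed by seeds $w$ of a fixed length. With an oracle $f\in\mathcal B_n$ it yields functions $G_w^f\in\mathcal B_r$.

**Theorem 3.** *Let $n,r,Q\ge1$ and $0<\gamma,\epsilon\le1$, and put $\Lambda=\lceil\log(2Q/(\gamma\epsilon))\rceil$. There are an oracle generator $G$ and a predictor $A$, both uniform in these parameters, with the following properties.*

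1. *The seed length is $O(n^2+r\Lambda+\Lambda^3/\epsilon)$. If $f\in\mathcal B_n$ has a circuit of size $s$, then every $G_w^f$ has a circuit of size $O((s+n^2)\Lambda^8/\epsilon+r\Lambda)$.*
2. *$A$ asks $O(Q\Lambda^5/\epsilon)$ non-adaptive queries. It uses a test $T$ as a subroutine and runs in time polynomial in $n,r,Q,1/\gamma,1/\epsilon$ and the running time of $T$.*
3. *Let $f\in\mathcal B_n$ be arbitrary. If $T$ asks at most $Q$ adaptive queries and has worst-case advantage at least $\gamma$ on $\{G_w^f\}$, then $A$ has error at most $\epsilon$ on $f$.*

*Proof.* Take $N=2^\nu$ and $E_H$ from Lemma 1, and put $\theta=\gamma/(4N)$. Let $k$ be the least power of two with
$$k\ge\frac{128}{\epsilon}\log\frac{4c_0k}{\theta^3}.$$
Put $\beta=\theta^3/(c_0k)$, and let $M=2^m$ be the least power of two with $M\ge12kN$. Then $k=O(\Lambda/\epsilon)$, $M=O(Q\Lambda^5/\epsilon)$, and both $\nu$ and $m$ are $O(\Lambda)$.

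A seed $w$ consists of an $(m,n)$-seed $\sigma$, of $(\nu,m)$-seeds $\tau_1,\dots,\tau_k$, of a string $\rho\in\{0,1\}^k$, and of a matrix $H$. Define
$$g=f\circ z_\sigma,\qquad y(j)=\bigoplus_{l\in[k]}\rho_l\,g(z_{\tau_l}(j))\quad(j\in\{0,1\}^\nu),\qquad G_w^f=E_H^y.$$
The seed length is $O(n^2+km^2+r\Lambda)$. By Lemma 2, $y$ has a circuit of size $O(k(s+n^2m+m^2\nu))$. The first property now follows from Lemma 1.

We construct a completion algorithm that does not depend on $\sigma$ and has error at most $\epsilon$ on $g=f\circ z_\sigma$ for every $\sigma$. The predictor $A$ is then given by Lemma 3 and asks at most $3M$ queries.

Fix $\sigma$. Let $T'$ be the algorithm that receives the $N$-bit table of a function $y'\in\mathcal B_\nu$, chooses $H$ uniformly, and runs $T$ with oracle $E_H^{y'}$. The test $T$ has advantage at least $\gamma$ for every seed. By Lemma 1 it follows that, for uniform $\tau_1,\dots,\tau_k,\rho$ and a uniform table $U$,
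$$\Pr(T'(y)=1)-\Pr(T'(U)=1)\ge\gamma/2.$$

Apply Yao's hybrid argument [28]. Choose $j\in\{0,1\}^\nu$ and $U$ uniformly. Run $T'$ on the table that agrees with $y$ before $j$, in lexicographic order, and with $U$ from $j$ on. Guess $U(j)$ if $T'$ accepts, and $1-U(j)$ otherwise. For a fixed $j$, the probability that the guess equals $y(j)$ is $1/2$ plus the difference between the acceptance probabilities of two consecutive hybrids. These differences telescope, so the guess is correct with probability at least $1/2+\gamma/(2N)=1/2+2\theta$.

Now choose $u\in(\{0,1\}^m)^k$ uniformly and replace each $\tau_l$ by $\tau_l[j\leftarrow u_l]$. By Lemma 2 this does not change the distribution of the experiment. After the replacement,
$$y(j)=\bigoplus_{l\in[k]}\rho_l\,g(u_l).$$
Moreover, for every $u$ and $\rho$, all other entries of $y$ can be computed from the values of $g$ on
$$Y=K(\tau_1,j)\cup\dots\cup K(\tau_k,j).$$

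Fix everything except $\rho$, including the coins of $T'$. The guess then becomes a function of $\rho$. By averaging, with probability at least $\theta$ over the fixed choices, this function agrees with $\bigoplus_l\rho_lg(u_l)$ on a fraction at least $1/2+\theta$ of all $\rho$. Apply the algorithm of Theorem 1 to it, and call the output $P(\omega,u)$. Here $\omega$ consists of $j$, $U$, the original seeds $\tau_l$, the coins of $T'$ and the coins of that algorithm. Thus $\omega$ is independent of $u$ and determines $Y$. The computation of $P$ reads $g$ only on $Y$, and
$$\Pr(P(\omega,u)=g(u))\ge\theta\cdot\frac{\theta^2}{c_0k}=\beta.$$

It remains to check the second assumption of Lemma 4. Fix $j$ and a set $B\subseteq\{0,1\}^m$ of density $\mu$. By Lemma 2, the variables
$$X_l=\frac{|K(\tau_l,j)\cap B|}{3N}\qquad(l\in[k])$$
lie in $[0,1]$ and have mean at most $\mu$. They are independent. If $|Y\cap B|\ge|B|/2$, then $\sum_lX_l\ge\mu M/(6N)\ge2\mu k$. This has probability at most $e^{-\mu k/3}$.

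Lemma 4 now gives the required completion algorithm. The number of its trials and the time for each trial are polynomial in the stated parameters. □

The query bound of Theorem 3 is nearly optimal for reductions that work with arbitrary tests. This remains true if the predictor is adaptive and has unlimited time.

**Proposition 1.** *There is a constant $c$ such that the following holds. Let $0<\epsilon\le1/16$, $c\log^2(1/\epsilon)\le Q\le2^r$ and $Q/\epsilon\le2^n$. For every oracle generator $G$ with seed length at most $Q/4$ there is a test $T$ with $Q$ queries that has this property: any predictor with error at most $\epsilon$ on all $f\in\mathcal B_n$ for which $T$ has worst-case advantage at least $1/2$ on $\{G_w^f\}$ needs $\Omega(Q/(\epsilon\log(1/\epsilon)))$ queries.*

*Proof.* Let $\eta$ be the binary entropy of $8\epsilon$, so that $16\epsilon\le\eta=O(\epsilon\log(1/\epsilon))$. Let $J$ be the largest power of two with $J\eta\le Q/2$. Then $J\le2^n$ and $J=\Omega(Q/(\epsilon\log(1/\epsilon)))$. Divide $\{0,1\}^n$ into $J$ cells of equal size. Let $\mathcal F$ consist of the functions that are constant on each cell and equal to $1$ on at most $8\epsilon J$ cells. Then $|\mathcal F|\le2^{\eta J}\le2^{Q/2}$.

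The test queries $Q$ fixed points and accepts if the answers agree with $G_w^f$ for some seed $w$ and some $f\in\mathcal F$. It accepts a random function with probability at most $2^{-Q/4}\le1/2$. So its worst-case advantage is at least $1/2$ for every $f\in\mathcal F$.

Choose $f$ by labeling the cells independently, each with $1$ with probability $4\epsilon$. If $c$ is large enough, then $\Pr(f\notin\mathcal F)\le e^{-4\epsilon J/3}\le\epsilon/2$. The predictor therefore has average error at most $3\epsilon/2$. But if it asks at most $J/2$ queries, the challenge falls into an unqueried cell with probability at least $1/2$. It then errs with conditional probability at least $4\epsilon$. Its average error is thus at least $2\epsilon$, a contradiction. □

For the direction from predictors to tests, the argument of [17] already preserves the number of queries. We include it for completeness.

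**Theorem 4.** [17] *Let $\mathcal D$ be non-trivial and p-samplable. Suppose that a polynomial-time predictor with $q(n)$ queries has error at most $1/2-n^{-c}$ on $\mathcal D_n$ for every target in a set $\mathcal F_n\subseteq\mathcal B_n$. Then a polynomial-time test with $q(n)+1$ queries has worst-case advantage at least $n^{-c}/2$ on $\mathcal F_n$ for all large $n$.*

*Proof.* The test runs the predictor on its own oracle and generates the examples and the challenge with the sampler. It spends one more query to check the prediction and accepts if it is correct. Members of $\mathcal F_n$ are accepted with probability at least $1/2+n^{-c}$. The challenge is among the earlier query points with probability at most $q(n)\max_x\mathcal D_n(x)=n^{-\omega(1)}$. Outside this event, a random oracle is predicted correctly with probability exactly $1/2$. □

Theorems 3 and 4 together give the equivalence for each exponent.

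**Corollary 1.** *For every rational $\alpha\ge1$, the following statements are equivalent.*

1. *Some polynomial-time test with $\tilde O(r^{2\alpha})$ adaptive queries has worst-case advantage at least $r^{-c}$ on the circuits with $r$ inputs and size at most $r^2$, for a constant $c$ and all large $r$.*
2. *Circuits of size $n^2$ are weakly predictable on some non-trivial p-samplable distribution with $\tilde O(n^{2\alpha})$ adaptive queries.*
3. *Circuits are predictable on the uniform distribution with $\tilde O((s+n^2)^\alpha/\epsilon^{\alpha+1})$ non-adaptive queries.*

*A weak pseudorandom function generator exists if and only if these statements fail for every $\alpha$.*

*Proof.* Statement 3 implies statement 2 by taking $s=n^2$ and $\epsilon=1/4$. Statement 2 implies statement 1 by Theorem 4.

Assume statement 1. Given $n,s,\epsilon$, put $S=(s+n^2)/\epsilon$ and $r=\lceil C\sqrt S\log^4(2S)\rceil$ for a large constant $C$. Apply Theorem 3 with $\gamma=r^{-c}$ and with the query bound $Q=\tilde O(r^{2\alpha})$ of the test. Since $1/\epsilon\le r^2$, we have $\Lambda=O(\log r)$, with a constant independent of $C$. For targets of size $s$, all functions $G_w^f$ therefore have size $O(S\log^8r+r\log r)$. If $C$ is large enough, this is at most $r^2$, and $r$ is large enough for the guarantee of the test. The predictor has error at most $\epsilon$ and asks $O(Q\Lambda^5/\epsilon)=\tilde O(S^\alpha/\epsilon)$ queries. This is statement 3.

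For the last assertion, consider the function generator that interprets its seed as a circuit with $r$ inputs and size at most $r^2$. If it is not weakly pseudorandom, then statement 1 holds for some $\alpha$. Conversely, the functions produced by any function generator have circuits of polynomial size. So statement 3 and Theorem 4 show that no generator is weakly pseudorandom. □

The last assertion recovers the main theorem of [17]. Keeping track of $\alpha$ also shows that a learner with small hypotheses can be replaced by one that asks few queries.

**Corollary 2.** *Suppose that circuits of size $n^2$ are pac-learnable on the uniform distribution in polynomial time, with any number of membership queries and with hypothesis circuits of size $\tilde O(n^{2\alpha})$, where $\alpha\ge1$ is rational. Then the statements of Corollary 1 hold for $\alpha$. They hold for $\alpha=1$ if $\mathrm{MCSP}\in\mathcal{BPP}$.*

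*Proof.* We verify statement 1. Let $D\ge r^2$ be the bound on the hypothesis size at input length $r$. In the second case put $D=r^2$. Choose the least $b$ with $2^b\ge CD\log D$ for a large constant $C$. Then $b\le r$ for large $r$. The test reads its oracle $h$ on the $2^b=\tilde O(D)$ points whose last $r-b$ bits are zero. Call the resulting table $g\in\mathcal B_b$.

If $h$ has size at most $r^2$, then so does $g$. If $h$ is random, the probability that some circuit of size $D$ agrees with $g$ on at least three quarters of its inputs is at most $2^{O(D\log D)}e^{-2^b/16}=o(1)$. An algorithm for MCSP thus separates the two cases with constant advantage.

Given a learner instead, run it with accuracy and confidence parameters $1/16$ on the function $x\mapsto g(x_1\dots x_b)$ of $r$ variables. This needs no further queries to $h$. Fix the last $r-b$ inputs of its hypothesis at random. Accept if the resulting circuit has size at most $D$ and agrees with $g$ on at least three quarters of the inputs. By Markov's inequality, an oracle of size at most $r^2$ is accepted with probability at least $1-1/16-1/4$. A random oracle is accepted with probability $o(1)$. □

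For $n^2\le s\le2^n$ and any fixed $\epsilon<1/4$, the case $\alpha=1$ gives $\tilde O(s)$ non-adaptive queries. Every predictor needs $\Omega(s)$ queries in this range, because circuits of size $s$ compute all functions of $\log s-O(1)$ variables.

We close with two limitations. The term $n^2$ comes from the seed of the design, so our results do not preserve the query exponent for circuits of subquadratic size. Also, Theorem 3 preserves the running time only up to a polynomial.
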